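\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ord}{ord}
\newcommand{\xc}[1]{\vspace{.1cm}\noindent{\em #1} }

\title{Existence in the Inverse Problem for Polynomial Super-linearization Is Undecidable with Three States and Two Visible Observables, and Decidable with Fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}

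\begin{document}
\maketitle

\begin{abstract}
The inverse problem for super-linearization, posed by Yin and Chen, asks for all polynomial systems on $\R^n$ that lift to a prescribed linear system $\dot z=Mz$ on $\R^{n+m}$. We show that no algorithm can decide whether there is even one such system. This holds for integer matrices of one fixed size, with $n=3$ and with only two observables appearing in the state equations. In fact, every recursively enumerable set of positive integers is the set of real $\lambda$ for which the problem has a solution along some line of such matrices $M_0+\lambda M_1$. The numbers three and two are optimal: for rational $M$, existence is decidable if $n\leq 2$ or if at most one observable appears in the state equations. In the latter case we also obtain a canonical form for the nonlinear system, for every $m$ and without any diagonalizability assumption.
\end{abstract}

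\section{Introduction}

A super-linearization adjoins finitely many functions to the state of a nonlinear system so that the enlarged state obeys a linear equation. Yin and Chen~\cite{YC} recently reversed the usual question. They prescribe the linear equation and ask which nonlinear systems it comes from. For one adjoined function and a diagonalizable state block, they describe all polynomial solutions by an eigenvector computation and finitely many generators. They leave general matrices and several observables as the next steps.

In this paper, we determine how far such a program can go, in terms of the state dimension and the number of visible observables. Any effective description of the set of solutions must at least tell whether that set is empty. We prove that this cannot be done for three states and two visible observables, and that it can be done if either number is lowered.

\subsection{Problem Formulation}

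We use the setting of~\cite{YC}. For $p:\R^n\to\R^m$, let $\hat p(x):=(x;p(x))$, and let $\Pi:=[I_n\ \ 0]$. A pair $(M,p)$ is a {\bf super-linearization} of $\dot x=f(x)$ if every solution satisfies $x(t)=\Pi e^{tM}\hat p(x(0))$ for $t\geq0$. It is {\bf strong} if $\hat p(x(t))=e^{tM}\hat p(x(0))$. We write
$$
M=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A\in\R^{n\times n},\quad D\in\R^{m\times m}.
$$

\begin{Definition}
A polynomial map $p:\R^n\to\R^m$ is {\bf compatible with} $M$ if
\begin{equation}\label{eq:compat}
\frac{\partial p(x)}{\partial x}\,(Ax+Bp(x))=Cx+Dp(x).
\end{equation}
Its {\bf associated vector field} is $f(x):=Ax+Bp(x)$.
\end{Definition}

Let $\delta:=\sum_i f_i\,\partial/\partial x_i$ be the derivation of $\R[x]$ defined by a polynomial vector field~$f$. The single identity $\delta\hat p=M\hat p$ says that $p$ is compatible and has associated vector field $f$, or equivalently that $(M,p)$ is a strong super-linearization of~$f$.

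After a linear change of observables, exactly $\rank B$ of them occur in $f$. Following the terminology of~\cite{Bvis}, we call $\rank B$ the number of {\bf visible} observables. Problem~1 of~\cite{YC} is to find all polynomial maps compatible with $M$. We study its weakest form.

\begin{Problem}\label{prob}
Given $n$ and a rational matrix $M$, decide whether some real polynomial map is compatible with $M$.
\end{Problem}

No further condition is placed on $p$. Its entries may be linear, constant, or linearly dependent.

\subsection{Motivating Examples}

A linear map $p(x)=Lx$ is compatible if and only if $L$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
L(A+BL)=C+DL.
\end{equation}
In the case solved in~\cite{YC}, a compatible polynomial exists exactly when~\eqref{eq:riccati} has a real solution. This fails with more observables.

\begin{Example}[Existence without a linear solution]
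Let $n=1$ and $m=2$, and consider $\dot x=z_1$, $\dot z_1=0$, $\dot z_2=x$. Equation~\eqref{eq:riccati} reads $L_1^2=0$, $L_1L_2=1$, and has no solution. However, $p(x)=(1,x^2/2)$ is compatible.
\end{Example}

The next example is the basis of our construction.

\begin{Example}[Nagata's change of coordinates]\label{ex:nagata}
Let $\Delta:=T^2+\tau V$, and set
\begin{equation}\label{eq:nagata}
x_1=\tau\Delta^2+2T\Delta-V,\qquad x_2=12(T+\tau\Delta),\qquad x_3=24\tau .
\end{equation}
Up to scaling, this is Nagata's automorphism~\cite{Nagata}. Its inverse is polynomial: we have $\Delta=(x_2/12)^2-\tau x_1$, from which $T$ and then $V$ are recovered. Expanding,
\begin{equation}\label{eq:x1}
x_1=\tau T^4+2T^3+2\tau^2VT^2+2\tau VT+\tau^3V^2-V .
\end{equation}
Let $u_l:=\partial^l x_1/\partial T^l$ and $w:=8\tau^2V$. Then $u_4=x_3$, $u_3=24\tau T+12$, and $x_2=u_2+w$. Direct substitution also gives
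\begin{equation}\label{eq:ids}
2x_3u_2=u_3^2+x_3w+\rho,\qquad
6x_3^2u_1=u_3^3+3(x_3w+\rho)u_3+\rho_1,
\end{equation}
with $\rho=-144$ and $\rho_1=3456$. We will see that the {\em linear} relations $u_4=x_3$ and $x_2=u_2+w$, which a matrix $M$ can impose, force {\em nonlinear} identities of the form~\eqref{eq:ids} on every solution.
\end{Example}

\subsection{Literature Review}

The closest work is~\cite{YC}, which treats $m=1$ with $A$ diagonalizable. Most other work concerns the forward problem, in which $f$ is given. A graph-theoretic sufficient condition for super-linearizability is proved in~\cite{BC}, and its behavior under polynomial automorphisms is studied in~\cite{HB}.

Systems with one visible observable are studied in~\cite{Bcan}. There, the nonlinearity is shown to depend only on a linear subsystem, provided that $f(0)=0$ and that no hidden observable has larger degree than the visible one. Results for monomial observables are reviewed in~\cite[Subsection~1.3]{YC}. For autonomous systems, Theorem~\ref{thm:one} below reaches the canonical form of~\cite{Bcan} without these restrictions.

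On the algebraic side, we use Rentschler's theorem~\cite{Rent} and the classification of planar polynomial flows by Bass and Meisters~\cite{BM} and van den Essen~\cite{vdE}. The source of undecidability is the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Davis}, which we pass to polynomial unknowns by Denef's Pell equation method~\cite{Denef}. Undecidability results for general algebraic partial differential equations are classical; see, e.g.,~\cite{DL}. They do not apply to~\eqref{eq:compat}, whose nonlinearity is fixed and whose only datum is a matrix.

\medskip
\noindent\textbf{Notations.}
We write $\mathcal C(A,B):=[B\ \ AB\ \cdots\ A^{n-1}B]$. The homogeneous part of degree $d$ of a polynomial $h$ is $h^{(d)}$. In a $\Z$-graded ring, $[u]_i$ is the component of $u$ of weight~$i$. For $\beta\in\R[s]$, $\ord\beta$ is the order of vanishing at $s=0$, with $\ord 0=\infty$. For a family $\beta=(\beta_j)_{j\in S}$ indexed by a finite subset of an abelian group, we put
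$$
(\beta^2)_j:=\sum_{j_1+j_2=j}\beta_{j_1}\beta_{j_2},\qquad
(\beta^3)_j:=\sum_{j_1+j_2+j_3=j}\beta_{j_1}\beta_{j_2}\beta_{j_3},
$$
where the sums run over ordered tuples of elements of $S$.

\section{Main Results}

We call $M$ {\bf observable} if $\bigcap_{k\geq0}\ker(\Pi M^k)=0$. We begin with two elementary facts.

\begin{Lemma}\label{lem:basic}
The following two items hold:
\begin{enumerate}
\item If $p$ is compatible with $M$ and its associated vector field has a real equilibrium, then~\eqref{eq:riccati} has a real solution.
\item Let $M$ be observable, and let $(M,p)$ be a super-linearization of a polynomial vector field $f$, where $p$ is an arbitrary map. Then $p$ is polynomial and compatible with $M$, and its entries are linear combinations of the entries of the vectors $\delta^kx$, $k\geq 0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For item~1, differentiate~\eqref{eq:compat} at the equilibrium, and let $L$ be the Jacobian of $p$ there. For item~2, differentiating $x(t)=\Pi e^{tM}\hat p(x(0))$ at $t=0$ gives $\Pi M^k\hat p=\delta^kx$ for all $k$. By observability, $\hat p$ is a linear function of finitely many $\delta^kx$. Moreover, $\Pi M^k(\delta\hat p-M\hat p)=0$ for all $k$, so $\delta\hat p=M\hat p$.
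\end{proof}

Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $\cE$ be a recursively enumerable set of positive integers. There exist $m$ and integer matrices $M_0,M_1$ of size $3+m$ such that, with $n=3$, the following holds for every $\lambda\in\R$. The matrix $M(\lambda):=M_0+\lambda M_1$ is observable, its upper blocks are
$$
A=\diag(0,0,-1),\qquad B=\begin{bmatrix}I_2&0\\0&0\end{bmatrix},
$$
and the following three items are equivalent:
\begin{enumerate}
\item Some polynomial map is compatible with $M(\lambda)$.
\item Some polynomial vector field on $\R^3$ has a super-linearization $(M(\lambda),p)$, which is not assumed to be strong or to have polynomial observables.
\item The number $\lambda$ belongs to $\cE$.
\end{enumerate}
\end{Theorem}

With one visible observable, the structure found in~\cite{YC} persists for every $m$ and every $A$. Let $Q$ be a real matrix of full row rank with $\ker Q=\col\mathcal C(A,B)$, and define $\Lambda$ by $QA=\Lambda Q$. If $(A,B)$ is controllable, then $Q$ has no rows and polynomials in $y=Qx$ are constants.

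\begin{Theorem}\label{thm:one}
Suppose that $\rank B\leq1$, and let $b\in\R^n$ span $\col B$.
\begin{enumerate}
\item The vector field associated with any compatible polynomial map has the form
$$f(x)=(A+b\ell^\top)x+b\,h(Qx),$$
where $\ell\in\R^n$ and $h$ is a polynomial.
\item If $M$ is also observable, then the compatible polynomial maps are exactly the maps $p(x)=e+Lx+H(Qx)$, where $H$ is a polynomial map without affine terms, $L$ solves~\eqref{eq:riccati}, and, with $\alpha:=D-LB$,
$$
\alpha e=0,\qquad \frac{\partial H(y)}{\partial y}\Lambda y=\alpha H(y).
$$
\end{enumerate}
\end{Theorem}

The last theorem shows that neither number in Theorem~\ref{thm:main} can be lowered.

\begin{Theorem}\label{thm:sharp}
Fix integers $n\geq1$ and $r\geq0$. Problem~\ref{prob}, restricted to state dimension $n$ and $\rank B\leq r$, with $m$ arbitrary, is decidable if and only if $n\leq2$ or $r\leq1$. For $r\leq1$, a single algorithm works for all $n$. For $n\geq3$ and $r\geq2$, the problem is already undecidable for integer matrices and one fixed value of $m$.
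\end{Theorem}

Two remarks are in order.

\begin{Remark}
Whether there is a compatible map of degree at most a given number is decidable by Tarski's algorithm~\cite{Tarski}. Thus, if $\cE$ is not recursive, the least degree of a map compatible with $M(\lambda)$, for $\lambda\in\cE$, is not bounded by any computable function of $\lambda$. This is so although the size and the eigenvalues of the matrices we construct do not depend on $\lambda$. \hfill\qed
\end{Remark}

\begin{Remark}\label{rem:noeq}
The vector fields that lift to the matrices $M(\lambda)$ constructed below are not affine and have no equilibrium. The absence of equilibria is unavoidable. By Lemma~\ref{lem:basic}, a solution with an equilibrium exists exactly when~\eqref{eq:riccati} has a real solution, which is decidable. \hfill\qed
\end{Remark}

\section{Proof of Theorem~\ref{thm:main}}

A {\bf pattern} is a triple $(S,J,\nu)$, where $S\subset\{-1,0,1,\ldots\}$ is finite and contains~$0$, $J\subset\{2,3,\ldots\}$ is finite, and $\nu\in S$ is positive with $\nu+1,\ldots,\nu+4\notin S$. To a pattern and a real number $\lambda$ we attach the following system in unknown polynomials $\beta_j\in\R[s]$, $j\in S$:
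\begin{equation}\label{eq:sys}
(\beta^2)_1=s,\qquad (\beta^2)_j=0\quad(j\in J),\qquad (\beta^3)_{\nu+1}+3\lambda s\beta_\nu=0 .
\end{equation}
A solution is {\bf regular} if $\beta_0=1$ and $5\ord\beta_j>2j$ for all $j\in S\setminus\{0\}$.

The proof has two steps.
\begin{enumerate}
\item In Proposition~\ref{prop:matrix}, we build $M(\lambda)$ from a pattern. Every compatible map yields a solution of~\eqref{eq:sys}, and for $\lambda\neq0$ every regular solution yields a compatible map.
\item In Proposition~\ref{prop:pattern}, we choose the pattern so that~\eqref{eq:sys} has a regular solution for $\lambda\in\cE$ and no solution for $\lambda\notin\cE$.
\end{enumerate}

\subsection{Step 1: From patterns to matrices}

Fix a pattern, and let $N:=8\max(S\cup J)+12$. For each integer $i\in[-5,N]$, define
$$
k_i:=\begin{cases}
5&\text{if } i=-1,\\
4&\text{if } i=2j \text{ with } j\in S,\\
2&\text{if } i=2j+1 \text{ with } j\in J\cup\{1\},\\
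1&\text{if } i=2\nu+4,\\
3&\text{otherwise.}
\end{cases}
$$
These cases are disjoint. Consider the linear system in the variables $\omega$ and $z_{i,l}$, for $0\leq l<k_i$, given by
\begin{equation}\label{eq:lin}
\dot z_{i,l}=i\,z_{i,l}+z_{i,l+1},\qquad \dot\omega=3\omega .
\end{equation}
For $l\geq k_i$, the symbol $z_{i,l}$ stands for $0$, with one exception:
$$z_{3,2}:=(\lambda+1)\omega.$$
The three states are
\begin{equation}\label{eq:states}
x_1=\sum_iz_{i,0},\qquad x_2=\sum_iz_{i,2}+2\lambda\omega,\qquad x_3=z_{-1,4}.
\end{equation}

The linear forms $x_1,\dot x_1,x_2,\dot x_2,x_3$ depend on $z_{-1,0},\ldots,z_{-1,4}$ through a unitriangular integer matrix, so they can replace these five variables. Let $M(\lambda)$ be the matrix of~\eqref{eq:lin} in the coordinates
$$
x_1,\ x_2,\ x_3,\ \dot x_1,\ \dot x_2,\ (z_{i,l})_{i\neq-1},\ \omega .
$$
Its blocks $A$ and $B$ are as in Theorem~\ref{thm:main}. The parameter enters only through the product $\lambda\omega$, so $M(\lambda)=M_0+\lambda M_1$ with $M_0$ and $M_1$ integer matrices.

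An invariant space of linear forms that contains $x_1$ contains its generalized eigencomponents $z_{i,0}$, and hence all $z_{i,l}$, including $(\lambda+1)\omega$. If it also contains $x_2$, then it contains $2\lambda\omega$, and hence $\omega$. Thus $M(\lambda)$ is observable.

Giving a polynomial map compatible with $M(\lambda)$ is the same as giving a derivation $\delta$ of $\R[x]=\R[x_1,x_2,x_3]$ and elements $z_{i,l},\omega\in\R[x]$ that satisfy~\eqref{eq:lin} and~\eqref{eq:states}, with the dot read as $\delta$.

\begin{proposition}\label{prop:matrix}
The following two items hold:
\begin{enumerate}
\item If some polynomial map is compatible with $M(\lambda)$, then~\eqref{eq:sys} has a solution.
\item If $\lambda\neq0$ and~\eqref{eq:sys} has a regular solution, then some polynomial map is compatible with $M(\lambda)$.
\end{enumerate}
\end{proposition}

Both items use the following comparison of weights.

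\begin{Lemma}\label{lem:weights}
Let $\R[x]$ carry a $\Z$-grading in which $x_3$ and $w\in\R[x]$ are homogeneous of weights $-1$ and $3$. Suppose that $u_1,u_2,u_3\in\R[x]$ satisfy~\eqref{eq:ids} with $\rho,\rho_1\in\R[x_3]$. Suppose also that $u_2$ has no component of weight below $-5$, and that $u_3=\zeta+\sum_{j\in S}b_j$, with $\zeta$ of weight $-1$ and $b_j$ of weight $2j$. Then
\begin{equation}\label{eq:comp}
\begin{aligned}
2x_3[u_2]_3&=(b^2)_1+x_3w,\\
2x_3[u_2]_{2j+1}&=(b^2)_j\qquad(j\geq2),\\
6x_3^2[u_1]_{2\nu+4}&=(b^3)_{\nu+1}+3x_3w\,b_\nu .
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
Neither $\rho$ nor $\rho_1$ has a component of positive weight. A term of even weight in $u_3^2$ or $u_3^3$ contains $\zeta$ either twice or not at all. The first two formulas are therefore the components of weights $2$ and $2j$ of the first identity in~\eqref{eq:ids}. That identity also shows that the weights of $\rho$ lie in $[-6,0]$.

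Now take the component of weight $2\nu+2$ of the second identity. A term $\zeta^2b_j$ could contribute only for $j=\nu+2$. The product $\rho u_3$ could contribute only through $b_j$ with $\nu+1\leq j\leq\nu+4$. None of these indices is in $S$, which gives the third formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
We treat the two items in turn.

\xc{Proof of item~1.}
Let $\delta$, $z_{i,l}$, and $\omega$ be given. Let $\mathcal A_i\subset\R[x]$ be the generalized eigenspace of $\delta$ for the eigenvalue $i\in\Z$. The Leibniz rule gives $\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j}$. By~\eqref{eq:lin}, $z_{i,l}\in\mathcal A_i$ and $\omega\in\mathcal A_3$. Hence, by~\eqref{eq:states}, $\R[x]=\bigoplus_{i\in\Z}\mathcal A_i$ is a grading. The operator $\cN$ that equals $\delta-i$ on $\mathcal A_i$ is a locally nilpotent derivation.

Put $u_l:=\cN^lx_1=\sum_iz_{i,l}$ and $w:=2\lambda\omega$. Then
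$$
u_4=x_3,\qquad x_2=u_2+w,\qquad \cN x_3=\cN w=0 .
$$
Let $K:=\R(x_3)$. Then $\cN$ extends to a locally nilpotent $K$-derivation of $K[x_1,x_2]$, and $\sigma:=u_3/x_3$ satisfies $\cN\sigma=1$.

By Rentschler's theorem~\cite{Rent}, every locally nilpotent derivation of a polynomial ring in two variables over a field of characteristic zero has the form $\varphi(v)\,\partial/\partial\theta$ in suitable polynomial coordinates $(\theta,v)$. Since $\cN\sigma=1$, the polynomial $\varphi$ is a nonzero constant and $\sigma-\theta/\varphi\in K[v]$. Thus $K[x_1,x_2]=K[\sigma,v]$ and $\cN=\partial/\partial\sigma$. Integrating $u_3=x_3\sigma$, we obtain
$$
x_1=\frac{x_3\sigma^4}{24}+\frac{c_2\sigma^2}{2}+c_1\sigma+c_0,\qquad
x_2=\frac{x_3\sigma^2}{2}+c_2+w,
$$
with $c_0,c_1,c_2,w\in K[v]$. The Jacobian determinant of $(x_1,x_2)$ with respect to $(\sigma,v)$ is a nonzero element of $K$. With primes denoting $d/dv$, it equals
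$$
\Big(\frac{x_3\sigma^3}{6}+c_2\sigma+c_1\Big)(c_2'+w')
-x_3\sigma\Big(\frac{c_2'\sigma^2}{2}+c_1'\sigma+c_0'\Big).
$$
The coefficient of $\sigma^3$ gives $w'=2c_2'$. The coefficient of $\sigma^0$ then gives $c_1w'\in K\setminus\{0\}$. Consequently,
$$
c_1\in K,\qquad 2c_2-w\in K,\qquad K[v]=K[w]=K[\omega].
$$

Substituting $\sigma=u_3/x_3$ into $u_2=x_3\sigma^2/2+c_2$ and $u_1=x_3\sigma^3/6+c_2\sigma+c_1$ gives~\eqref{eq:ids}, with $\rho=x_3(2c_2-w)$ and $\rho_1=6x_3^2c_1$. These two elements lie in $K$, and by~\eqref{eq:ids} they lie in $\R[x]$. Hence they lie in $\R[x_3]$. Thus Lemma~\ref{lem:weights} applies, with $\zeta=z_{-1,3}$ and $b_j=z_{2j,3}$.

Since $\cN b_j=0$, we can write $b_j=\sum_l d_l(x_3)\omega^l$ with $d_l\in K$. From $\delta b_j=2jb_j$, $\delta x_3=-x_3$, and $\delta\omega=3\omega$, we get
$$x_3\frac{\partial d_l}{\partial x_3}=(3l-2j)d_l.$$
So $d_l$ is a real multiple of $x_3^{3l-2j}$, and
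$$
b_j=x_3^{-2j}\beta_j(s),\qquad\text{with } s:=2x_3^3\omega \text{ and } \beta_j \text{ a real polynomial}.
$$
The element $s$ is transcendental over $\R$, and $x_3w=\lambda x_3^{-2}s$. By the choice of the $k_i$,
\begin{equation}\label{eq:vanish}
[u_2]_3=(\lambda+1)\omega,\qquad [u_2]_{2j+1}=0\quad(j\in J),\qquad [u_1]_{2\nu+4}=0 .
\end{equation}
Substituting these into~\eqref{eq:comp} and cancelling powers of $x_3$ gives~\eqref{eq:sys}.

\xc{Proof of item~2.}
Let $(\beta_j)$ be a regular solution. Grade $\R[t,\tau,V]$ by giving $t,\tau,V$ the weights $0,-1,5$, and define
$$
\delta:=\frac{\partial}{\partial t}-\tau\frac{\partial}{\partial\tau}+5V\frac{\partial}{\partial V},\qquad
s:=\frac{4}{3\lambda}\tau^5V,\qquad
T:=t+\frac12\sum_{j\in S\setminus\{0\}}\tau^{-2j-1}\beta_j(s).
$$
Regularity ensures that $T-t\in\R[\tau,V]$. Define $x_1,x_2,x_3$ by~\eqref{eq:nagata}, so that $\R[x]=\R[t,\tau,V]$. Let $u_l=\partial^lx_1/\partial t^l$ and $w$ be as in Example~\ref{ex:nagata}, and put $\omega:=w/(2\lambda)$.

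The weights of $T$ lie in $[-1,2\max S+1]$. By~\eqref{eq:x1}, the weights of $x_1$, and hence of every $u_l$, lie in $[-5,N]$. Since $\beta_0=1$, we have
$$
u_3=24\tau t+\sum_{j\in S}b_j\quad\text{with } b_j:=12\tau^{-2j}\beta_j(s),
\qquad\text{and}\qquad 2x_3\omega=144\tau^{-2}s .
$$
Lemma~\ref{lem:weights} applies. By~\eqref{eq:sys}, the right-hand sides of~\eqref{eq:comp} equal $2x_3(\lambda+1)\omega$, $0$ (for $j\in J$), and $0$. Thus~\eqref{eq:vanish} holds.

Set $z_{i,l}:=[u_l]_i$ for all $l\geq0$. Then $\delta z_{i,l}=iz_{i,l}+z_{i,l+1}$ and $\delta\omega=3\omega$, and~\eqref{eq:states} holds. It remains to check that $z_{3,2}=(\lambda+1)\omega$ and that $z_{i,k_i}=0$ for $i\neq3$. For $k_i\leq2$, this is~\eqref{eq:vanish}. For $k_i=3$, it follows from the formula for $u_3$. For $k_i\geq4$, it follows from $u_4=x_3$ and $u_5=0$.
\end{proof}

\subsection{Step 2: From Diophantine equations to patterns}

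\begin{proposition}\label{prop:pattern}
For every recursively enumerable set $\cE$ of positive integers, there is a pattern such that~\eqref{eq:sys} has a regular solution if $\lambda\in\cE$, and has no solution if $\lambda\in\R\setminus\cE$.
\end{proposition}

We first put the Diophantine input into a convenient form. The next lemma adapts the method of~\cite{Denef} to Laurent polynomials, and is proved in Appendix~\ref{app:pell}. A {\em monomial} means an element $cs^k$ with $c\in\R\setminus\{0\}$ and $k\in\Z$.

\begin{Lemma}\label{lem:pell}
There is a finite system $\mathcal D$ of equations in unknowns $X_1,X_2,\ldots$ and a parameter $\Theta$, each of one of the types
$$
\text{\rm(I)}\ \sum_{i\in I}X_i=1,\qquad
\text{\rm(II)}\ X_iX_j=X_l\ \ (i,j,l\text{ distinct}),\qquad
\text{\rm(III)}\ X_i+\Theta=1\ \ (i\neq1),
$$
with the following two properties:
\begin{enumerate}
\item If $\Theta$ is a nonconstant monomial, then every solution in $\R[s,s^{-1}]$ has $X_1-1\in\cE$.
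\item If $\Theta=s$ and $\lambda\in\cE$, then there is a solution in $\R[s]$ with $X_1=1+\lambda$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
We first build the index sets in a free abelian group, where coincidences between sums are easy to control. We then map them into $\Z$.

\xc{The index sets.}
Number the equations of $\mathcal D$ by $q=1,\ldots,q_0$. Let $R:=2^k$, where $k>q_0+4$ will be taken large, and let $R_q:=R+2^{q+1}$. Let $G$ be the direct sum of $\Z$ and the free abelian group on symbols $g$, $a_i$ (one for each unknown), and $e_q$ (one for each equation). Put
\begin{align*}
S_0&:=\{-1,0\}\cup\{2,2^2,\ldots,2^k\},\\
S_1&:=S_0\cup\{g,\ 2R-g,\ a_1+2\}\cup\bigcup_i\{a_i,\ g-a_i\}.
\end{align*}
To equation $q$ we attach the following paths in $G$, according to its type:
$$
\begin{array}{cl}
\text{(I)}& 0\to g,\qquad 0\to a_i\to g\quad(i\in I);\\[2pt]
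\text{(II)}& 0\to a_i\to a_i+a_j\to a_j+g\to2g,\qquad 0\to a_l\to a_l+g\to2g;\\[2pt]
\text{(III)}& 0\to g,\qquad 0\to a_i\to g,\qquad 0\to-1\to-2\to g-2\to g .
\end{array}
$$
Let $P_q$ be the set of tails of these arrows, and $P_q'$ the set of their heads. We will use the following property:
\begin{equation}\label{eq:arrows}
\text{for } v\in P_q \text{ and } v'\in P_q',\qquad v'-v\in S_1\setminus\{0\}\iff v\to v' \text{ is an arrow}.
\end{equation}
This is checked by inspection. In types (I) and (II), all differences have zero $\Z$-component, so the only candidates in $S_1$ are $g$ and the elements $a_\ast$ and $g-a_\ast$. In type (III), one uses that $1,-2\notin S_1$, and that $a_i+2\notin S_1$ because $i\neq1$.

Finally, define
\begin{align*}
\tilde S&:=S_1\cup\bigcup_q\big((e_q+P_q)\cup\{R_q-e_q\}\big),\\
\tilde J&:=\{2^2,\ldots,2^k,\ 2R,\ a_1+2\}\cup\bigcup_q\big((e_q+P_q')\cup\{R_q\}\big).
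\end{align*}
We study~\eqref{eq:sys} with $(\tilde S,\tilde J,g)$ in place of $(S,J,\nu)$.

\xc{The equations free of the $e_q$.}
A sum of two elements of $\tilde S$ that involves no $e_q$ either has both summands in $S_1$, or equals $(e_q+v)+(R_q-e_q)=R_q+v$ with $v\in P_q$. The integers in $\tilde J$ are multiples of $4$, so $R_q+v$ lies in $\tilde J\cup\{1\}$ only for $v=0$. Two elements of $S_1$ have an integer sum only if both lie in $S_0$, or if they are $g$ and $2R-g$. By uniqueness of binary expansions, the quadratic equations whose index involves no $e_q$ are
\begin{equation}\label{eq:base}
\begin{gathered}
2\beta_{-1}\beta_2=s,\qquad 2\beta_0\beta_{2^i}=-\beta_{2^{i-1}}^2\quad(2\leq i\leq k),\qquad 2\beta_g\beta_{2R-g}=-\beta_R^2,\\
\beta_{e_q}\beta_{R_q-e_q}=-\beta_R\beta_{2^{q+1}},\qquad \beta_0\beta_{a_1+2}=-\beta_2\beta_{a_1}.
\end{gathered}
\end{equation}
Assume that~\eqref{eq:base} holds. A divisor of a monomial in $\R[s]$ is a monomial. Hence $\beta_j$ for $j\in S_0$, $\beta_g$, and all $\beta_{e_q}$ are monomials. We may therefore define the following elements of $\R[s,s^{-1}]$:
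$$
\gamma_j:=\frac{\beta_j}{\beta_0},\qquad X_i:=\frac{\gamma_{a_i}\gamma_{g-a_i}}{\gamma_g},\qquad \Theta:=\gamma_{-1}^2\gamma_2=\frac{\beta_{-1}^2\beta_2}{\beta_0^3}.
$$
The numerator $\beta_{-1}^2\beta_2$ has degree $1$ or $2$, so $\Theta$ is a nonconstant monomial.

\xc{The equations attached to the paths.}
If $e_q+v'$, with $v'\in P_q'$, is a sum of two elements of $\tilde S$, then one summand lies in $e_q+P_q$ and the other in $S_1$. By~\eqref{eq:arrows}, the equation at an interior vertex $v'$ with predecessor $v$ is
\begin{equation}\label{eq:transport}
\beta_{e_q+v'}=-\gamma_{v'-v}\,\beta_{e_q+v}.
\end{equation}
At the common endpoint $v'$ of the paths, it is $\sum_{v\to v'}\gamma_{v'-v}\beta_{e_q+v}=0$. Given~\eqref{eq:transport} and $\beta_{e_q}\neq0$, the latter is equivalent to
$$
\sum_{\text{paths}}\ \prod_{v\to v'}(-\gamma_{v'-v})=0 .
$$
In the three types, the left-hand side equals, respectively,
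$$
\gamma_g\Big(\sum_{i\in I}X_i-1\Big),\qquad \gamma_g^2(X_iX_j-X_l),\qquad \gamma_g(X_i+\Theta-1).
$$
So the endpoint equation is equivalent to equation $q$ of $\mathcal D$.

\xc{The cubic equation.}
Consider three elements of $\tilde S$ with sum $g+1$. None of them is $2R-g$ or $R_q-e_q$, since the $\Z$-component of the sum would be too large. Hence none involves an $e_q$, and exactly one involves $g$. The only possibilities are $\{g,-1,2\}$ and $\{g-a_1,-1,a_1+2\}$. By~\eqref{eq:base},
$$
(\beta^3)_{g+1}=6\beta_{-1}(\beta_2\beta_g+\beta_{a_1+2}\beta_{g-a_1})=3s\beta_g(1-X_1).
$$
Thus the cubic equation in~\eqref{eq:sys} is equivalent to $X_1=1+\lambda$.

In summary, system~\eqref{eq:sys} for $(\tilde S,\tilde J,g)$ is equivalent to~\eqref{eq:base}, \eqref{eq:transport}, the system $\mathcal D$, and $X_1=1+\lambda$. By Lemma~\ref{lem:pell}, it has no solution if $\lambda\notin\cE$.

\xc{Passing to the integers.}
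Let $\ell:=R/16$. Since $|\tilde S|-k$ does not depend on $k$, we can choose $k$ so that $\ell>|\tilde S|^6$. Consider the homomorphisms $\phi:G\to\Z$ that are the identity on $\Z$ and satisfy
$$
\ell<\phi(a_i)\leq2\ell,\qquad \ell<\phi(e_q)\leq2\ell,\qquad 2\ell<\phi(g)\leq3\ell .
$$
A fixed nonzero element of $G$ is sent to $0$ by at most a fraction $1/\ell$ of them. Hence one of them is injective on the set $\tilde S+\tilde S+\tilde S$. Fix such a $\phi$, and put
$$(S,J,\nu):=(\phi(\tilde S),\phi(\tilde J),\phi(g)).$$

The elements of $S$ other than $-1$ and $0$ are positive, and those of $J$ are at least~$2$. The elements $g+1,\ldots,g+4$ lie in $\tilde S+\tilde S+\tilde S$ but not in $\tilde S$, so $\nu+1,\ldots,\nu+4\notin S$. Thus $(S,J,\nu)$ is a pattern. Since $0\in\tilde S$ and $\tilde J\cup\{1\}\subseteq\tilde S+\tilde S$, injectivity shows that its system~\eqref{eq:sys} is the one analyzed above, with the indices renamed.

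\xc{Regular solutions.}
Let $\lambda\in\cE$, and take $X_i\in\R[s]$ as in item~2 of Lemma~\ref{lem:pell}. Set
$$
\beta_0=1,\quad \beta_{-1}=2,\quad \beta_2=s/4,\quad \beta_g=s^{2\ell},\quad \beta_{a_i}=\beta_{e_q}=s^\ell,\quad \beta_{g-a_i}=s^\ell X_i .
$$
Then $\Theta=s$. Define the remaining $\beta_j$ by~\eqref{eq:base} and~\eqref{eq:transport}. All the equations then hold. It remains to check that $5\ord\beta_j>2\phi(j)$ for $j\neq0$, which also shows that every $\beta_j$ is a polynomial.

The inequality holds for the elements just listed, by the bounds on $\phi$. It is preserved when elements are multiplied and their indices added. This covers $\beta_{2^i}$, $\beta_{a_1+2}$, and $\beta_{e_q+v}$. Finally, $\ord\beta_{2^i}=2^{i-1}$, so
$$
5\ord\beta_{2R-g}=5(R-2\ell)=\tfrac{35}{8}R>4R,\qquad
5\ord\beta_{R_q-e_q}=5\big(\tfrac12R_q-\ell\big)\geq\tfrac{35}{16}R_q>2R_q .
$$
The solution is therefore regular.
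\end{proof}

We now complete the proof of Theorem~\ref{thm:main}. Take the pattern of Proposition~\ref{prop:pattern} and the matrices $M(\lambda)$ of Step~1. Propositions~\ref{prop:matrix} and~\ref{prop:pattern} show that items~1 and~3 are equivalent. Item~1 implies item~2 by definition. The converse follows from Lemma~\ref{lem:basic}, since $M(\lambda)$ is observable. \qed

\medskip
We also justify Remark~\ref{rem:noeq}. Every solution has $\cN^4x_1=x_3\neq0$. If $f$ were affine, then $\cN$ would act nilpotently on the four-dimensional space of affine functions, giving $\cN^4x_1=0$. Hence no solution is affine. In particular,~\eqref{eq:riccati} has no real solution, and by Lemma~\ref{lem:basic} no solution has an equilibrium.

\section{Proofs of Theorems~\ref{thm:one} and~\ref{thm:sharp}}

\subsection{One visible observable}

An {\em exponential polynomial} is a finite sum of terms $c\,t^ke^{\mu t}$, with $c,\mu\in\C$ and $k$ a nonnegative integer. The next lemma is a case of the classical growth theory of Frei and Wittich for linear equations with entire coefficients; see~\cite{Laine}. We give a short algebraic proof in Appendix~\ref{app:exp}.

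\begin{Lemma}\label{lem:exp}
Let $c_0,\ldots,c_{d-1}$ be exponential polynomials. If the differential equation $\zeta^{(d)}=\sum_{j<d}c_j(t)\zeta^{(j)}$ has $d$ linearly independent exponential polynomial solutions, then every $c_j$ is constant.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Item~1 is trivial if $B=0$, so assume that $b\neq0$. Let $d:=\rank\mathcal C(A,b)$, and write $f(x)=Ax+bg(x)$. Choose $\kappa\in\R^n$ with $\kappa^\top A^jb=0$ for $j<d-1$ and $\kappa^\top A^{d-1}b=1$. The forms $\xi_j:=\kappa^\top A^jx$, for $0\leq j<d$, and $y:=Qx$ are linear coordinates. In these coordinates,
\begin{equation}\label{eq:companion}
\dot\xi_j=\xi_{j+1}\quad(j<d-1),\qquad \dot\xi_{d-1}=\Gamma(\xi,y),\qquad \dot y=\Lambda y,
\end{equation}
where $\Gamma:=\kappa^\top A^dx+g$.

Fix $x(0)$. We have $x(t)=\Pi e^{tM}\hat p(x(0))$. Hence the derivatives of $\xi_0(t)$ with respect to $\xi_0(0),\ldots,\xi_{d-1}(0)$ are exponential polynomials whose exponents are eigenvalues of $M$. They form a basis of solutions of the variational equation
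$$
\zeta^{(d)}=\sum_{j<d}\frac{\partial\Gamma}{\partial\xi_j}(x(t))\,\zeta^{(j)},
$$
whose coefficients are also exponential polynomials. By Lemma~\ref{lem:exp}, these coefficients are constant in $t$. The characteristic roots of the equation are then eigenvalues of $M$, so only finitely many such equations can occur as $x(0)$ varies. Each polynomial $\partial\Gamma/\partial\xi_j$ thus takes finitely many values, and is a constant $c_j$. We conclude that
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{j<d}c_j\xi_j+h(y),
\end{equation}
which proves item~1.

For item~2, consider the functions that are the sum of a linear form in $x$ and a polynomial in $y$. By item~1, they form a $\delta$-invariant space. By Lemma~\ref{lem:basic}, every compatible $p$ therefore has the form $e+Lx+H(Qx)$. For any map of this form, since $QB=0$ and $QA=\Lambda Q$, equation~\eqref{eq:compat} reads
$$
LAx+\frac{\partial H(y)}{\partial y}\Lambda y=Cx+\alpha\big(e+Lx+H(y)\big).
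$$
Its constant, linear, and higher-order parts are the three stated conditions.
\end{proof}

\subsection{Decision procedures}

We say that a polynomial vector field $f$ {\bf obeys} $M$ if
$$
\sum_kv_k^\top\Pi M^k=0\quad\Longrightarrow\quad\sum_kv_k^\top\delta^kx=0
$$
for all finite families $v_k\in\R^n$. The vector field associated with a compatible map obeys~$M$. These relations include $\chi_M(\delta)x=0$, where $\chi_M$ is the characteristic polynomial of $M$. It is therefore enough to test the relations with $k\leq n+m$. For rational $M$, these have a computable finite basis.

The relation $\chi_M(\delta)x=0$ also makes $\delta$ {\em locally finite}: every polynomial lies in a finite-dimensional invariant subspace.

\begin{Lemma}\label{lem:clock}
If $f$ obeys $M$ and $\delta\theta=1$ for some $\theta\in\R[x]$, then $f$ is associated with a polynomial map compatible with $M$.
\end{Lemma}

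\begin{proof}
Regard $\R[x]$ and the space $E$ of linear forms on $\R^{n+m}$ as modules over $\R[s]$, with $s$ acting through $\delta$ and $M$, respectively. Since $f$ obeys $M$, the assignment $z_i\mapsto x_i$, for $i\leq n$, defines a module homomorphism from a submodule of $E$ to $\R[x]$.

For every $\mu\in\C$, the operator $\delta-\mu$ is surjective on $\C[x]$. Indeed, it is invertible on the generalized eigenspaces for other eigenvalues. If $u$ lies in the generalized eigenspace for $\mu$, then $u$ is the image of the finite sum
$$\sum_{i\geq0}\frac{(-1)^i\,\theta^{i+1}}{(i+1)!}\,(\delta-\mu)^iu.$$
Taking real parts, we see that $\R[x]$ is a divisible $\R[s]$-module. It is hence injective, and the homomorphism extends to $E$. The images of the coordinates form a map $\hat p$ with $\delta\hat p=M\hat p$.
\end{proof}

\begin{proposition}\label{prop:rankone}
Let $\rank B\leq1$. A compatible polynomial map exists if and only if~\eqref{eq:riccati} has a real solution or some affine vector field without equilibrium obeys~$M$.
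\end{proposition}

\begin{proof}
An affine vector field without equilibrium admits a linear form $\theta$ with $\delta\theta=1$. Sufficiency thus follows from Lemma~\ref{lem:clock}.

Conversely, let $f$ be associated with a compatible map. By Lemma~\ref{lem:basic}, we may assume that $f$ has no equilibrium. Then $B\neq0$. In~\eqref{eq:companion} and~\eqref{eq:Gamma}, we must have $c_0=0$, and $h$ has no zero on $\ker\Lambda$.

The polynomials $\psi$ for which $\psi(\delta)h$ is a linear form in $y$ make up a nonzero ideal. Let $\chi$ generate this ideal, and let $k$ be the multiplicity of $0$ as a root of $\chi$. Since $\delta$ preserves homogeneous polynomials in $y$ of each degree, $\chi(\delta)h^{(j)}=0$ for $j\neq1$.

Let $W:=\ker\Lambda\cap\col\Lambda^k$, and take $v=\Lambda^kv'\in W$. For $j\geq2$, the function $h^{(j)}(e^{t\Lambda}v')$ is a polynomial in $t$ annihilated by $\chi(d/dt)$, so its degree is less than $k$. Its coefficient of $t^{jk}$ is $h^{(j)}(v)/(k!)^j$, and so $h^{(j)}(v)=0$. Thus $h=h^{(0)}+h^{(1)}$ on $W$. As $h$ has no zero on $W$, the form $h^{(1)}$ vanishes there. We can therefore write $h^{(1)}=g_1+g_2$, where the linear forms $g_1$ and $g_2$ vanish on $\ker\Lambda$ and on $\col\Lambda^k$, respectively.

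Let $\tilde f$ be obtained from $f$ by replacing $h$ with $\tilde h:=h^{(0)}+g_1$. It is affine. It has no equilibrium, because $\tilde h=h(0)\neq0$ on $\ker\Lambda$. Since $\delta^kg_2=0$, we have $\chi(\delta)(h-\tilde h)=0$.

An expression $\sum_iv_i^\top\delta^ix$ has the form $u^\top x+\psi(\delta)h$ for $f$. For $\tilde f$ it has the form $u^\top x+\psi(\delta)\tilde h$, with the same $u$ and $\psi$. If the first vanishes, then $\chi$ divides $\psi$, and so the second vanishes. Hence $\tilde f$ obeys $M$.
\end{proof}

For the plane, let $\varrho$ be an integer upper bound for the ratios $|\mu'/\mu|$ of nonzero eigenvalues of $M$, with $\varrho=0$ if there are none. Such a bound is computable for rational~$M$.

\begin{proposition}\label{prop:plane}
Let $n=2$. A compatible polynomial map exists if and only if~\eqref{eq:riccati} has a real solution or the following holds. There are $\mu\in\R$ and a polynomial automorphism $x=F(\theta,v)$, with $F$ and $F^{-1}$ of degree at most $n+m+\varrho$, such that the system $\dot\theta=1$, $\dot v=\mu v$, written in the coordinates $x$, obeys $M$.
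\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:clock}. Conversely, let $f$ be associated with a compatible map. By the classification of locally finite derivations of $\R[x_1,x_2]$ (\cite{BM} and \cite[Corollary~4.7]{vdE}), there are polynomial coordinates $(\theta,v)$ in which $f$ vanishes at the origin, or $\delta=\varphi(v)\partial_\theta$, or $\delta=\partial_\theta+\mu v\partial_v$. Lemma~\ref{lem:basic} handles the first case.

In the second case, if $\varphi$ is a nonzero constant, rescaling $\theta$ leads to the third case. Otherwise, $f$ has a complex zero at which its Jacobian is nilpotent, and hence similar to a real matrix $N_0$. Differentiating $\delta\hat p=M\hat p$ at that point gives a complex matrix $Z$ with $MZ=ZN_0$ and $\det(\Pi Z)\neq0$. For all but finitely many real $c$, the real matrix $\operatorname{Re}Z+c\operatorname{Im}Z$ has the same two properties. Its column space is the graph of a real solution of~\eqref{eq:riccati}.

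For the third case, we use two standard facts about plane polynomial automorphisms $(\theta,v)$; see~\cite{vdEbook}. First, an automorphism and its inverse have the same degree. Second, if $\deg\theta>\deg v$, then $\deg(\theta-cv^j)<\deg\theta$ for some $c$ and $j$.

Write $x=F(\theta,v)=\sum_jF_j(\theta)v^j$. The curves $\sum_jF_j(t)e^{j\mu t}v^j$ are trajectories, so they are annihilated by $\chi_M(d/dt)$. Hence $\deg F_j<n+m$, and $j\mu$ is an eigenvalue of $M$ whenever $F_j\neq0$. Also, $F_1\neq0$, since the Jacobian of $F$ is invertible. If $\mu\neq0$, it follows that $F_j=0$ for $j>\varrho$, which gives the degree bound.

If $\mu=0$, then replacing $\theta$ by $\theta-cv^j$ preserves the form of $\delta$. We may thus assume that $\deg\theta\leq\deg v$, as polynomials in $x$. The map $F_0$ parametrizes the irreducible complex curve $v=0$ bijectively. Counting intersections with a generic line gives $\deg v=\deg F_0$. Hence $\deg F=\deg F^{-1}=\deg v<n+m$.
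\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The criteria in Propositions~\ref{prop:rankone} and~\ref{prop:plane} are first-order statements about finitely many real numbers, computable from $M$. They are decidable by Tarski's algorithm~\cite{Tarski}. This covers $r\leq1$ and $n\leq2$, since $n=1$ forces $\rank B\leq1$.

For $n=3$ and $r\geq2$, apply Theorem~\ref{thm:main} to a recursively enumerable set that is not recursive, and let $\lambda$ range over the positive integers. For $n>3$, add $n-3$ decoupled states $x'$ with $\dot x'=0$. A compatible map for the original matrix is compatible for the enlarged one. Conversely, a compatible map for the enlarged matrix restricts at $x'=0$ to one for the original. Neither $m$ nor $\rank B$ changes.
\end{proof}

\section{Conclusion and Outlook}

We have shown that the existence of a polynomial system with a prescribed super-linearization is undecidable for three states, two visible observables, and a fixed total number of observables. It becomes decidable with fewer states or fewer visible observables. In particular, no effective description of all compatible maps that reveals whether there are any can cover general matrices, even when the state block is diagonal.

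Three questions remain open here. The value of $m$ in our construction is large, and we do not know the least $m$ for which Problem~\ref{prob} is undecidable. We have not determined the complexity of the decidable cases. Finally, our results concern polynomial vector fields, and they do not settle the existence problem for smooth or analytic ones.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:pell}}\label{app:pell}

\begin{proof}
Consider the following equations in $Y,\bar Y,U,W,Z$:
\begin{equation}\label{eq:pell}
(1+Y^2)\bar Y=1,\qquad U^2-(\Theta^2-1)W^2=1,\qquad W=Y+(\Theta-1)Z .
\end{equation}
The two mutually inverse maps
$$
\Phi_\pm(U,W):=\big(\Theta U\pm(\Theta^2-1)W,\ \Theta W\pm U\big)
$$
preserve the second equation. Modulo $\Theta-1$, they act as $(U,W)\mapsto(U,W\pm U)$. Iterating them from $(1,0)$ shows that, for $\Theta=s$, every integer $Y$ extends to a solution of~\eqref{eq:pell} in $\R[s]$.

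Conversely, let $\Theta=cs^k$ be a nonconstant monomial, and take a solution in $\R[s,s^{-1}]$. We show that $Y\in\Z$. Exchanging $s$ and $s^{-1}$ if necessary, we assume that $k>0$.

The unit $1+Y^2$ is a monomial that is at least $1$ for all real $s\neq0$. It is therefore constant, and $Y\in\R$. The identity $U^2+(1-\Theta^2)W^2=1$ shows that $U$ and $W$ are bounded near $s=0$, so they lie in $\R[s]$.

Suppose that $W\neq0$. The polynomials $\Theta W+U$ and $\Theta W-U$ have sum $2\Theta W$ and product $W^2-1$. So one of them has degree at least $\deg W+k$, and the other is zero or has degree at most $\deg W-k$. Applying $\Phi_+$ or $\Phi_-$ repeatedly, we reach $(\pm1,0)$. In all cases, $W$ is thus congruent to an integer modulo $\Theta-1$. Since $\Theta-1$ is not a unit of $\R[s,s^{-1}]$, the real number $Y$ equals that integer.

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Davis}, there is an integer polynomial $P$ such that an integer $Y_0$ lies in $\cE$ if and only if $P(Y_0,\ldots,Y_d)=0$ for some integers $Y_1,\ldots,Y_d$. Take the equation $P=0$, the equation $X_1=1+Y_0$, and one copy of~\eqref{eq:pell} for each of $Y_0,\ldots,Y_d$. This system has the two required properties.

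It remains to rewrite it using types (I)--(III). Move terms so that all coefficients are nonnegative integers, and introduce a new unknown for each intermediate sum and product. With an auxiliary unknown $X'$ in each case, we express:
\begin{itemize}
\item $X=0$ by $X'=1$ and $X+X'=1$;
\item $X=\Theta$ by $X'+\Theta=1$ and $X+X'=1$;
\item $X=\tilde X$ by $X+X'=1$ and $\tilde X+X'=1$;
\item $X+\tilde X=\hat X$ by $X+\tilde X+X'=1$ and $\hat X+X'=1$.
\end{itemize}
The equation $X=1$ is already of type (I), and products are of type (II). Copies of unknowns are used to make the unknowns in each equation distinct. Every new unknown is a polynomial in the old ones with coefficients in $\Z[\Theta]$, so both properties are preserved.
\end{proof}

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\begin{proof}
Fix a total order on $\C$ that is compatible with addition, and order $\C\times\Z$ lexicographically. For a nonzero exponential polynomial $u$, let $\deg u$ be the largest pair $(\mu,k)$ such that $t^ke^{\mu t}$ occurs in $u$, and let $\deg0:=-\infty$. This degree is additive under products, so it extends to the fraction field $\mathcal F$.

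The inequality $\deg u'\leq\deg u$ holds for exponential polynomials, and by the quotient rule it holds in $\mathcal F$. Hence $\mathcal O:=\{u\in\mathcal F:\deg u\leq(0,0)\}$ is a ring that is closed under differentiation and contains every logarithmic derivative $u'/u$.

A monic differential operator of order $d$ over $\mathcal F$ with $d$ linearly independent solutions in $\mathcal F$ is a product of factors $\frac{d}{dt}-u'/u$. To see this, divide it on the right by the factor given by one solution. That factor maps the other solutions to $d-1$ independent solutions of the quotient, and we conclude by induction.

It follows that every $c_j$ lies in $\mathcal O$. Applying this to the chosen order on $\C$ and to its reverse shows that only the exponent $\mu=0$ occurs in $c_j$. Thus $c_j$ is a polynomial in $t$ of degree at most zero.
\end{proof}

\end{document}
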